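# Local Seat Swaps on a Path Can Take Exponentially Long to Settle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ agents with binary preferences sits along a path, each earning one unit of utility per neighbor they like. In the swap dynamics of range $d$, two agents at most $d$ seats apart exchange seats if both strictly gain. Berriaud, Constantinescu and Wattenhofer proved that the dynamics converge for $d\le 2$ and left open whether they do so in polynomial time. We show that they need not, however the swaps are scheduled. For range two, we give explicit instances with at most 16 agent classes and a starting arrangement from which every run takes at least $2^{\lfloor n/6\rfloor}-3$ swaps. For range one, where only neighbors swap, we construct tournament preferences and a starting arrangement from which every run takes $2^{\Omega(n)}$ swaps. We also prove upper bounds of $O(1.28^n)$ and $O(1.36^n)$ for ranges one and two. The worst-case convergence time is therefore $2^{\Theta(n)}$ for both ranges in which convergence is guaranteed.

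## 1 Introduction

You made no seating plan, so your guests sit down along the table wherever they please. Whenever two of them are close enough to talk and each would be happier in the other's chair, they trade places. You have read that such trading must come to an end, and you decide to hold the soup until it does. How long will you wait?

Formally, $n$ guests occupy the $n$ seats of a path. Each guest likes some of the others, not necessarily mutually, and wants to have as many liked neighbors as possible. Two guests may swap if both strictly gain and their distance is at most $d$, the *range* of the dynamics.

Berriaud, Constantinescu and Wattenhofer [2] showed that the dynamics always converge for range two and can cycle for range three. They asked whether convergence takes polynomial time. They found an exponentially long chain of values of their potential function, but the links of that chain may need different preferences, and they report being unable to construct a slow instance. Aziz, Lisowski, Suzuki and Vollen [1] later gave an $O(n^3)$ algorithm that finds an arrangement with no blocking pair at distance at most two. This helps a host who assigns the seats, but it leaves open how long the guests take on their own.

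**Our Contribution.** We show that the guests can take exponentially long. Our lower bounds hold for *every* run from a suitable starting arrangement, so no deterministic or randomized rule for selecting the next swap avoids them. Table 1 summarizes the results.

| Range | Known [2] | Lower bound | Upper bound |
|---|---|---|---|
| $1$ | converges | $2^{\Omega(n)}$, tournament preferences (Theorem 4) | $O(1.28^n)$ (Theorem 2) |
| $2$ | converges | $2^{\lfloor n/6\rfloor}-3$, at most 16 classes (Theorem 3) | $O(1.36^n)$ (Theorem 2) |
| $\ge 3$ | may cycle | | |

*Table 1. Worst-case number of swaps on a path with binary preferences. The potential function of [2] gives the upper bound $O(n4^n)$ for ranges one and two.*

For range two, we find a group of three guests who swap among themselves and change one of their end seats twice as often as the other. Chaining such groups answers the question of [2].

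Our main technical result is the bound for range one. Here a conservation law rules out such groups. We instead let the guests oscillate across the table in nested layers, each nine times faster than the one around it. A mirror symmetry then guarantees that a single preference profile justifies all their swaps. The constant hidden in this $2^{\Omega(n)}$ is very small, and we do not optimize it.

## 2 Related Work

The seating model is due to Bodlaender et al. [5]. For symmetric preferences, they show that swaps always lead to a stable arrangement, but that finding one is PLS-complete on general seat graphs with numerical preferences. Massand and Simon [10] prove related results for graphical one-sided markets. Ceylan, Chen and Roy [6] show that deciding whether a stable arrangement exists is NP-hard on paths and cycles with numerical preferences. In contrast, we consider binary preferences and local swaps, for which a locally stable arrangement on a path always exists and is easy to compute [1,2]. On cycles, even neighbor swaps need not converge [1]. For the more restricted preferences of Schelling games, swaps on paths and cycles converge in polynomial time [3].

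Instances on which all improving sequences are exponentially long are known for local Max-Cut [11], for valued constraints of pathwidth three [9], and for the 2-opt heuristic [8]. The general plan of chaining gadgets that double each other's activity comes from this literature, and a doubling recursion also underlies the chain of potential values in [2, Appendix C]. The local search instances rely on exponentially large weights. Our preferences take only the values 0 and 1, and the social welfare stays constant along our runs.

We borrow three further ideas. The turn-taking in Section 5 is the handshake of asynchronous pipelines [12]. The exchange argument in Lemma 5 is familiar from chip-firing [4]. The symmetry in Section 6.5 is modeled on circular sequences of permutations, which reverse after half a period [7].

## 3 Preliminaries

The seats are $1,\dots,n$ from left to right, and an *edge* joins two adjacent seats. We write $u\to v$ if agent $u$ likes agent $v$. An agent's utility is the number of neighbors they like. Two agents form a *blocking pair* if exchanging their seats strictly increases both utilities. A *step* of range $d$ swaps a blocking pair at distance at most $d$, and a *run* is a maximal sequence of steps.

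The preferences form a *tournament* if exactly one of $u\to v$ and $v\to u$ holds for all distinct $u,v$. They have $k$ *classes* if the agents can be split into $k$ sets such that whether $u\to v$ depends only on the sets containing $u$ and $v$.

The following observation is implicit in [2].

**Observation 1.** *Let $a$ sit one or two seats to the left of $b$. They form a blocking pair if and only if $a$ has a left neighbor $x$, agent $b$ has a right neighbor $y$, and*
$$a\not\to x,\qquad a\to y,\qquad b\not\to y,\qquad b\to x .$$

*Proof.* Both agents keep one neighbor. Agent $a$ trades $x$ for $y$, and $b$ trades $y$ for $x$. An agent who moves to an end of the path cannot gain. ∎

The observation remains true if 0 and 1 are replaced by any two distinct non-negative values, with "liking" meaning the larger one. Hence so do all our results.

Call an agent *null* if they like nobody and nobody likes them. Null agents added at an end of the path do not affect the dynamics of range one or two. Closing the path with two null agents therefore carries both lower bounds over to binary preferences on cycles.

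## 4 An Upper Bound

We begin with a count showing that steps near the ends of the table are rare.

**Theorem 2.** *For binary preferences on a path, every run of range one has $O(1.28^n)$ steps, and every run of range two has $O(1.36^n)$ steps.*

*Proof.* Let $d\in\{1,2\}$ be the range, and consider any finite sequence of steps. Let $N_i$ count the steps whose left seat is $i$, so that $N_i=0$ for $i\le 1$. By Observation 1, each such step turns the statement "the agent in seat $i$ likes the agent in seat $i-1$" from false to true. Only a step whose left seat is among $i-1,\dots,i-d-1$ can make it false again. Hence
$$N_i\le 1+N_{i-1}+\dots+N_{i-d-1}.$$
It follows that $N_i=O(\lambda_d^{\,i})$, where $\lambda_1<1.62$ and $\lambda_2<1.84$ are the positive roots of $\lambda^{d+1}=\lambda^d+\dots+1$. Apply this to the steps whose left seat is at most $n/2$, and apply its mirror image to the rest. The total is $O(\lambda_d^{\,n/2})$. ∎

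## 5 Swaps at Distance at Most Two

We now answer the question of [2] with an explicit instance.

**Theorem 3.** *For every $n\ge 12$, there are binary preferences with at most 16 classes and an arrangement on a path from which every run of range two has at least $2^{\lfloor n/6\rfloor}-3$ steps.*

*Proof.* Let $k=\lfloor n/6\rfloor-1$. From left to right, we seat triples $B_1,\dots,B_k$, a *hub* of six agents, and triples $B'_k,\dots,B'_1$. Any remaining agents are null and sit at one end. The triples on the right mirror those on the left, and *inner* means closer to the hub. Agent indices are taken modulo 3.

**The groups.** A triple consists of agents $0,1,2$ with $i\to i+1$. Listed from outer to inner, its intended order after $m$ of its own steps is
$$(q,\,q+1,\,q+2)\ \text{ if } m=2q,\qquad (q,\,q+2,\,q+1)\ \text{ if } m=2q+1 .$$
Its outer agent is thus $\lfloor m/2\rfloor$, and its inner agent is $2-m$.

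The hub consists of agents $o_i$ and $f_i$, with $f_i\to o_i$ and $o_j\to f_i$ for $j\ne i$. Its intended orders are
$$\begin{aligned}
H_0&=(o_0,f_0,o_1,f_1,o_2,f_2), & H_1&=(o_1,f_0,o_0,f_1,o_2,f_2),\\
H_2&=(o_1,f_0,o_2,f_1,o_0,f_2), & H_3&=(o_1,f_1,o_2,f_0,o_0,f_2),
\end{aligned}$$
and $H_{r+4}$ is $H_r$ with all indices increased by one. Every group starts in its first intended order.

**The boundaries.** At a boundary between two groups, let $x_i$ be agent $2-i$ of the outer group. Let $a_i$ be agent $i$ of the inner group if that group is a triple. At the left boundary of the hub let $a_i=o_i$, and at its right boundary let $a_i=f_{i+2}$. Both groups thus intend to show their agents at the boundary in order of increasing index, starting from 0. The only preferences across the boundary are
$$x_i\to a_i\qquad\text{and}\qquad a_{i+1}\to x_i .$$

Suppose the outer and inner groups have changed their boundary agents $m$ and $h$ times. We maintain $h\in\{m,m+1\}$. It is the inner group's *turn* if $h=m$, and the outer group's turn otherwise. Consider a swap within a group that changes its boundary agent. The two conditions of Observation 1 that involve the agent across the boundary hold exactly when it is this group's turn and the new boundary agent is the intended one. Such a swap passes the turn to the other side.

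**Only intended steps occur.** We claim that the only possible steps are the intended ones. Moreover, an intended step is possible exactly when its group has the turn at every boundary that it changes. The outer seats of $B_1$ and $B_1'$ never change, by Observation 1. There are three kinds of pairs to check.

1. *Pairs within a triple.* Number its seats from outer to inner.

   For $m=2q$, swapping seats 1 and 2 would need $q\to q+2$, and swapping seats 1 and 3 would show the wrong inner agent. The intended swap of seats 2 and 3 satisfies its internal conditions $q+1\not\to q$ and $q+2\to q$.

   For $m=2q+1$, swapping seats 2 and 3 would need $q+1\to q$, and swapping seats 1 and 2 would show the wrong outer agent. The intended swap of seats 1 and 3 has only boundary conditions.

2. *Pairs within the hub.* An adjacent swap would require an agent to like another agent with the same letter, which never happens. Say that two seats *match* if their agents have the same index. The internal conditions for the four other swaps are as follows.

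   | Swap of seats | Seats that must match | Satisfied in |
   |---|---|---|
   | 1, 3 | 3 and 4 | $H_0$ |
   | 3, 5 | 2 and 3, as well as 5 and 6 | $H_1$ |
   | 2, 4 | 2 and 5, as well as 1 and 4 | $H_2$ |
   | 4, 6 | 3 and 6 | $H_2$, $H_3$ |

   In $H_2$, the last swap would show $f_1$ instead of the intended $f_0$. So only the intended swaps remain.

3. *Pairs across a boundary.* Let the agents around the boundary be $p_3,p_2,p_1\mid s_1,s_2,s_3$ from outer to inner, so that $p_1=x_m$ and $s_1=a_h$. The candidate pairs are $(p_1,s_1)$, $(p_2,s_1)$ and $(p_1,s_2)$.

   Each of them needs a preference between $s_2$ and the outer group. If the inner group is the hub, there is no such preference.

   Otherwise, the two negative conditions of Observation 1 force $p_2=x_{m+1}$ and $s_2=a_{h+2}$ in all three cases. The three swaps then need $a_h\to x_{m+1}$, $x_{m+1}\to a_{h+2}$ and $x_m\to a_{h+1}$, respectively. Each of these means $h\equiv m+2\pmod 3$, which is false.

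**Counting.** Every run is finite by Theorem 2. At its end the hub cannot move, so it lacks the turn at one of its boundaries. Say this is the left one, as the other case is the same. Let $m_j$ be the number of steps made by $B_j$.

Suppose $B_j$ has the turn at its inner boundary, as $B_k$ does. Since it cannot move, $m_j$ is odd. If $j=1$, this means $m_1=1$. If $j>1$, then $B_{j-1}$ must have the turn at their common boundary, so $\lfloor m_j/2\rfloor=m_{j-1}+1$ and hence $m_j=2m_{j-1}+3$. By induction, $m_k=2^{k+1}-3$.

**Classes.** Observation 1 only involves agents at distance at most three, so preferences between non-adjacent groups are irrelevant. Give $B_j$ the color $j\bmod 3$ and $B'_j$ the color $(j+1)\bmod 3$. Let the preferences between agents of triples depend only on their colors and indices, treating color $c+1$ as the inner neighbor of color $c$. Attach the $o_i$ to color $k$ and the $f_i$ to color $k+1$. This preserves all preferences within groups and between adjacent groups. It uses nine classes for the triples, six for the hub, and one for the null agents. ∎

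## 6 Swaps Between Neighbors

We now show that the dynamics remain slow when only neighbors may swap.

**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $n$, there are tournament preferences and an arrangement on a path from which every run of range one has at least $2^{cn}$ steps.*

The approach of Section 5 cannot work here. In a tournament, put $\sigma(u,v)=1$ if $u\to v$ and $\sigma(u,v)=-1$ otherwise. For a group $u_1,\dots,u_r$ of at least three consecutively seated agents, consider $\sum_{j\ge i+2}\sigma(u_i,u_j)$. By Observation 1, a step within the group changes this sum by $-2$ if it involves the leftmost seat, by $+2$ if it involves the rightmost seat, and not at all otherwise. So a group that swaps internally and returns to its initial order changes both end seats equally often.

We therefore let agents travel. We first decide who moves when, and only afterwards who likes whom.

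### 6.1 The Order of Steps Does Not Matter

For tournaments, it suffices to find one long sequence of steps.

**Lemma 5.** *For tournament preferences on a path, all runs of range one from a given arrangement have the same length.*

*Proof.* Let $a,b,y,z$ sit consecutively, and suppose $(a,b)$ is blocking. Then $a\to y$ and $b\not\to y$. The pair $(b,y)$ is not blocking, as this would need $y\to a$. The pair $(y,z)$ is not blocking, as this would need $y\not\to b$. So two available steps are on edges at least three apart. Each remains available after the other, and they commute.

We show by induction on $L$ that if a sequence of $L\ge1$ steps exists, then after any step $s'$ a sequence of $L-1$ steps exists. Let $s$ be the first step of the given sequence. The claim is clear if $L=1$ or $s=s'$. Otherwise, by induction, $L-2$ steps are possible after $s,s'$, and hence after $s',s$. The lemma follows. ∎

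### 6.2 Schedules

Consider a row of seats with one extra edge at each end. These two edges are the *ports*, through which agents leave for good and new agents enter. Time is infinite in both directions, and the swaps on each edge are numbered by consecutive integers. A *schedule* prescribes, for each seat, how the swaps on its two edges interleave. We use three kinds of seats.

- At a *plain* seat the swaps alternate, so every agent passes through. If we number the two edges so that agents moving left keep their swap number, then agents moving right increase it by one.
- A *left turning seat* has a set $T$ of integers, no two of them consecutive. Between swaps $t$ and $t+1$ on its right edge, there is no swap on its left edge if $t\in T$, and exactly one otherwise. An agent arriving from the right in a swap $t\in T$ thus turns around and leaves in swap $t+1$. All other agents pass through.
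- A *right turning seat* is the mirror image of a left turning seat.

These interleavings determine the trajectory of every agent. Agents moving in the same direction never swap, so they keep their order. We say that $v$ *follows* $u$ on an edge if $u$ and $v$ cross it in the same direction in consecutive swaps, with $u$ first.

Each swap on a non-port edge also receives a sign. The time between two consecutive swaps on such an edge is an *interval*. It has *type* $(\alpha,\beta)$ if it contains $\alpha$ swaps on the next edge to the left and $\beta$ swaps on the next edge to the right. The signed schedule is *admissible* if every interval is of one of the following kinds.

| Type | Signs of the two bounding swaps |
|---|---|
| $(1,1)$ | opposite |
| $(0,1)$ or $(1,2)$ | both $+$ |
| $(1,0)$ or $(2,1)$ | both $-$ |

The schedule makes the following *demands* on the preferences.

- **(D1)** In a $+$ swap, the agent moving left likes the agent moving right. In a $-$ swap, the agent moving right likes the agent moving left.
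- **(D2)** If $v$ follows $u$, then $v\to u$.

It is *consistent* if it never demands both $u\to v$ and $v\to u$.

**Lemma 6.** *For an admissible and consistent schedule, there are tournament preferences and a chronological order of the swaps such that every swap, except those on the first two and last two edges, exchanges a blocking pair.*

*Proof.* Extend the demands to a tournament. Within each interval, let the swaps on the two neighboring edges alternate. Start on the right if the interval opens with $+$, and on the left otherwise. Admissibility makes this possible.

We now have an order for every three consecutive edges, and these orders agree where they overlap. Inserting one edge at a time merges them into a single chronological order.

We claim the following for every non-port edge $e$. If a swap on a neighboring edge replaces an agent $p$ on $e$ by $p'$, and $s$ is the other agent on $e$, then $p'\to s\to p$. Applied on both sides of a swap, this gives the four conditions of Observation 1.

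By mirror symmetry, consider an interval of $e$ that opens with a $+$ swap, in which $l$ moves left and $r$ moves right. Then $l\to r$. The first event in the interval replaces $r$ by some $l'$.

- *Type $(0,1)$.* The closing $+$ swap gives $l'\to l$.
- *Type $(1,1)$.* Agent $l'$ follows $l$ on $e$, so $l'\to l$. Next, $l$ is replaced by some $r'$, and the closing $-$ swap gives $r'\to l'$.
- *Type $(1,2)$.* The right seat of $e$ is a left turning seat, and $l'$ turns there. Say $l'$ arrives in swap $t$ on that seat's right edge. Agent $l$ arrived in swap $t-1$, so $l'\to l$. Next, $l$ is replaced by some $r'$, and then $l'$ is replaced by some $l''$ in swap $t+1$. The closing $+$ swap gives $l''\to r'$. Finally, $r'$ moves on in swap $t+2$, following $l'$, so $r'\to l'$.

This proves the claim in all cases. ∎

Turns make some demands of type (D2) redundant. An agent $z$ who turns crosses the same edge in two consecutive swaps, which bound an interval of type $(0,1)$ or $(1,0)$. Reading off the signs gives the following fact.

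**(T)** When $z$ turns, (D1) demands that the agent who followed $z$ into the turn likes $z$, and that $z$ likes the agent whom $z$ follows out of the turn.

### 6.3 Reflecting and Delaying Agents

A *gadget* is an admissible schedule whose first and last seats are plain. Gadgets can be glued along their ports. An edge between two plain seats only has intervals of type $(1,1)$, and we give it alternating signs.

Call a two-way infinite set $\{\dots<t_i<t_{i+1}<\dots\}$ of integers *alternating* if its consecutive differences are at least 3 and are alternately odd and even. Call $t_i$ *shallow* if $t_{i+1}-t_i$ is odd, and *deep* otherwise.

**Lemma 7 (Reflector).** *Let $\{t_i\}$ be alternating. Two left turning seats, placed between plain seats, can be scheduled admissibly so that the following holds. The agent who enters through their right edge in swap $t_i$ returns through it in swap $t_i+1$ if $t_i$ is shallow, and in swap $t_i+2$ if $t_i$ is deep. All other agents pass through.*

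*Proof.* Call the three edges $A,B,C$ from left to right. Let the shallow agents turn at the right seat and the deep agents at the left seat. A deep agent crosses $B$ back in the next swap on $B$, against the agent who entered in swap $t_i+1$. It then crosses $C$ in swap $t_i+2$.

Call an interval *exceptional* if its type is not $(1,1)$. We will see that all exceptional intervals have type $(0,1)$ or $(1,2)$. Admissible signs therefore exist on an edge if its consecutive exceptional intervals open an odd number of swaps apart.

On $C$, the exceptional intervals have type $(0,1)$ and open at the shallow $t_i$. Their distances are sums of an odd and an even number, so they are odd.

The swaps on $B$ correspond, in order, to the non-shallow swaps on $C$. Under this correspondence, intervals of type $(0,1)$ open at the deep $t_i$, and intervals of type $(1,2)$ open at $t_i-1$ for shallow $t_i$. On $B$, the distance to the next exceptional interval is $t_{i+1}-t_i$ if $t_i$ is shallow, and $t_{i+1}-t_i-1$ if $t_i$ is deep. Both are odd.

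On $A$, there is one interval of type $(1,2)$ for each deep agent. Consecutive deep agents are $t_{i+2}-t_i-1$ swaps apart on $B$. These intervals therefore open $t_{i+2}-t_i-2$ swaps apart on $A$, which is odd. ∎

A reflector returns its agents with two different lags. Our symmetry argument will need a single lag, and the next gadget lets us correct the difference.

**Lemma 8 (Delay).** *Let $\delta\in\{3,4\}$, and let $\{t_i\}$ be alternating with differences at least 6. There is a gadget in which the agent entering from the right in swap $t_i$ turns twice, is overtaken by the $\delta$ agents behind it, and leaves on the left. All other agents pass through without turning.*

*Proof.* From left to right, place a plain seat, a reflector with right edge $C$, then $\delta-2$ plain seats, a mirrored reflector, and a plain seat. Build the first reflector for the set of numbers $t_i^*=t_i+i$, which is alternating.

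The first reflector returns its agents in swaps $t_i^*+1$ and $t_i^*+2$, alternately. These numbers again form an alternating set, now with shallow and deep exchanged. Build the second reflector to return exactly these agents.

Each of them has a total lag of 3 in the two reflectors, and the round trip through the plain seats adds $\delta-2$. So it crosses $C$ leftwards again in swap $t_i^*+\delta+1$. This is at most $t_{i+1}^*-2$, so the agent now passes through the first reflector.

The sequence of agents crossing $C$ leftwards thus lists each selected agent twice, with $\delta$ other agents in between. Deleting the second occurrences gives the order of entry, in which the $i$th selected agent has number $t_i^*-i=t_i$. Deleting the first occurrences gives the order of exit. ∎

We call the trip between these two turns a *retreat*. A retreating agent swaps exactly with the $\delta$ agents who overtake it. No retreating agent follows another, because they are at least two swaps apart on every edge.

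### 6.4 Stages and Gears

Consider a gadget in which some of the agents entering from the right, its *members*, leave again on the right. Suppose all other agents, its *visitors*, pass through without turning. The gadget has *lags* $(E,D)$ if the following two conditions hold.

- A member who enters in swap $t$ leaves in swap $t+D$.
- If a visitor enters on the right in swap $t$ and leaves on the left in swap $s$, then the agent who enters on the left in swap $s+E$ leaves on the right in swap $t+D$.

Adding a plain seat on the left decreases $E$ by one, and adding one on the right increases $D$ by one. Gluing a gadget with lags $(E,D)$ to the left of one with lags $(D,D')$ gives a gadget with lags $(E,D')$. Its members are the members of both parts.

**Lemma 9.** *For every even $Q\ge168$ and every $E\ge1$, there is a periodic gadget, called a stage, with lags $(E,D)$ for some $D$. In each period it has $Q$ swaps on its right port and $Q-16$ on its left port. Moreover:*

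*(a) A member travels left, interrupted by retreats during which it swaps only with visitors. It then turns on an edge that no retreat crosses and returns without turning again.*

*(b) No retreating agent follows another. If retreats are deleted from the sequence of agents who cross an edge in a given direction, then no two members are consecutive in it.*

*Proof.* Choose an alternating set $\{z_i\}$ with $z_{i+16}=z_i+Q$ and all differences at least 10, with $z_i$ shallow for even $i$. For example, alternate the differences 11 and 10, and add $Q-168$ to one difference in each period. The left end of the stage is a reflector for this set, placed between plain seats. Member $i$ is the agent who reaches it in swap $z_i$.

Split the members into four groups according to the parity of $i$, and according to whether $\lfloor i/2\rfloor \bmod 8$ lies in $\{0,2,5,7\}$ or in $\{1,3,4,6\}$. The cyclic differences of these two sets are $2,3,2,1$ and $2,1,2,3$. Since $z_{i+2}-z_i$ is always odd, each group is alternating, and so is every translate of it.

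To the right of the reflector, place $\rho\ge1$ rounds of four delay gadgets, one for each group. Use $\delta=3$ throughout, except that the two shallow groups get $\delta=4$ in the rightmost round. Number the ports so that unaffected agents moving left keep their numbers. Member $i$ then enters the stage in swap
$$t_i=\begin{cases}z_i-3\rho-1 & \text{if $i$ is even,}\\ z_i-3\rho & \text{if $i$ is odd.}\end{cases}$$

On every port of a delay gadget, members moving left are at least $10-4=6$ places apart. Hence only visitors overtake them, which gives (a).

Inside a delay gadget, a selected member appears among the agents moving left in its old place, its new place, or both. Each of these places is flanked by visitors. Returning members keep the spacing they have when leaving the reflector, which is at least 9. Inside the reflector, visitors separate the members as well. This gives (b).

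In both cases above, member $i$ leaves the reflector in swap $t_i+3\rho+2$. Apart from retreats, agents moving right keep their order. So member $i$ leaves the stage in swap $t_i+D$, where $D$ does not depend on $i$.

The map $t\mapsto t+D$ takes the members' entries onto their exits. It therefore takes the visitors' entries on the right port onto the visitors' exits on that port, preserving their order. In the numbering of the left port, such a bijection is a shift by some $E_\rho$. So the gadget has lags $(E_\rho,D)$.

As $\rho$ varies, member 0 always leaves behind the same visitor. However, each extra round makes it enter three visitors earlier. Hence $E_{\rho+1}=E_\rho+3$. Choose $\rho$ with $E_\rho\ge E$, and add $E_\rho-E$ plain seats on the left.

Finally, the signs are periodic too. On the edges of reflectors they are determined by the exceptional intervals. Every other edge has $Q-16$, $Q$ or $Q+4$ swaps per period, which is an even number. ∎

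Glue stages for $Q=186,202,\dots,1530$ from left to right. Choose $E=1$ for the first stage, and for each later stage choose $E$ equal to the $D$ of the previous one. The result has lags $(1,D)$ for some $D$. In each period it has 170 swaps on its left port and $1530=9\cdot170$ swaps on its right port.

Let $G$ be an odd multiple of 170 with $1+4G\ge D$. Add plain seats on the right until the lags are $(1,\,1+4G)$. We call the resulting gadget a *gear*. Its number of seats is an absolute constant, and it repeats after $G$ swaps on its left port and $9G$ swaps on its right port. Note that $G/2$ is odd.

### 6.5 Assembling the Table

The left half of the table consists of gears $J_K,\dots,J_1$, from left to right, followed by $G/2-1$ plain seats. Its right port is the *middle edge*. Put $P_i=9^iG$. The part from $J_i$ to the middle edge repeats after $G$ swaps on its left port and $P_i$ swaps on the middle edge.

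The right half is the mirror image of the left half, with all signs reversed. We glue it on so that the image of swap $t$ on the middle edge is swap $t+P_K/2$. The middle edge receives alternating signs. The resulting schedule is admissible and has $O(K)$ seats.

A *symmetry* of a part of the table maps its swaps to its swaps and either fixes or mirrors its seats. It must respect all interleavings, and it must send the liking agent of each swap, as given by (D1), to the liking agent of the image. A symmetry maps trajectories to trajectories.

**Lemma 10.** *The part of the table from $J_i$ to its mirror image has a symmetry $\gamma_i$ that mirrors the seats and shifts the middle edge by $P_i/2$. It maps the trajectory of each member of $J_1,\dots,J_i$ to itself. Each member of $J_i$ crosses the middle edge exactly once every $P_i/2$ swaps.*

*Proof.* Mirroring exchanges the two directions. Since $P_K/2$ is odd, the shift by $P_K/2$ reverses the signs on the middle edge. The gluing and the period $P_K$ therefore give $\gamma_K$. The part in question has period $P_i$, and $P_K/2\equiv P_i/2\pmod{P_i}$. This gives $\gamma_i$. For $j<i$, the restriction of $\gamma_i$ is the $9^{i-j}$th power of $\gamma_j$.

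Next, we prove the following two statements by induction on $i$, for an agent who crosses the middle edge leftwards in swap $t$.

1. If the agent is a member of $J_i$, it returns in swap $t+P_i/2$.
2. If the agent leaves $J_i$ on the left in swap $s$, then the agent who enters there in swap $s+1$ crosses the middle edge in swap $t+P_i/2$.

For $i=1$, the lag at the middle edge is $(1+4G)+(G/2-1)=P_1/2$, as required. Now assume the statements for $i$. By statement 2 and periodicity, the agent who enters $J_i$ in swap $s+1+4G$ crosses the middle edge in swap
$$t+P_i/2+4P_i=t+P_{i+1}/2 .$$
Since $J_{i+1}$ has lags $(1,1+4G)$, both statements follow for $i+1$.

By statement 1, $\gamma_i$ maps a member's leftward crossing of the middle edge to the same member's next crossing. So $\gamma_i$ maps this trajectory to itself, and so does every power of $\gamma_i$. The lemma follows. ∎

Every agent is now of one of two kinds. It may oscillate forever between one stage and the mirror image of that stage, which together form its *home*. Otherwise it is an *outsider*, who crosses the table once without turning.

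The *territory* of a member consists of its home and everything in between. An agent is *senior* to a member if it is an outsider or its home is further out. Senior agents cross the member's territory without turning.

**Lemma 11.** *The schedule is consistent.*

*Proof.* **Demands from swaps.** We show that all swaps between two given agents $u$ and $v$ make the same demand. Two outsiders swap at most once, so two cases remain.

Suppose $u$ is senior to $v$. They swap exactly once each time $u$ crosses the territory of $v$, and at no other time. If $u$ is an outsider, this happens only once. Otherwise, let $u$ be a member of $J_i$. By Lemma 10, $\gamma_i$ fixes both trajectories and maps each crossing by $u$ to the next. So all these swaps make the same demand.

Now suppose $u$ and $v$ have the same home, in $J_i$. If they swap on the middle edge, then they do so every $P_i/2$ swaps and are otherwise in different halves. The powers of $\gamma_i$ then relate all their swaps.

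If they never swap on the middle edge, they can only swap during the time spans that they spend in the same half. Each such span is mapped to the next by $\gamma_i$, so it suffices to show that a span contains at most one swap. In any swap between them, one agent moves towards the middle. By Lemma 9(a), this agent is not retreating, so it is on its return trip. It does not turn again in this half, which rules out a second swap in the span.

**Demands from following.** Suppose $v$ follows $u$ on some edge. If both are outsiders, they never swap and $u$ never follows $v$, so there is no conflict. Otherwise, we show that (D1) already demands $v\to u$.

Let $z$ be one of $u,v$ whose home is innermost, and let $w$ be the other. If one of them is retreating, choose it as $z$. This is allowed, since a retreat lies in the agent's own home, which no member with a home further in ever visits.

A *leg* is a maximal part of a trajectory without turns. We show that $z$ and $w$ are also consecutive on the first and last edges of the current leg of $z$. Fact (T) then gives the required demand, at the end of the leg if $z=u$, and at its start if $z=v$.

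First suppose the leg is a retreat. Every other agent moving in this direction is either retreating or passes through the delay gadget without turning. By Lemma 9(b), $w$ is of the second kind, and no other retreat comes between $z$ and $w$. So they remain consecutive along the whole leg.

Now suppose the leg is not a retreat. On each of its edges, list the agents who cross in the direction of $z$. Delete all retreats and all agents to whom $z$ is senior. Neither $z$ nor $w$ is deleted. What remains are the agents senior to $z$, always in the same order, and the agents who share the home of $z$.

No two agents of the latter kind are consecutive. Inside the home, this is Lemma 9(b). Between its two copies, the list is the same as on their inner ports. Hence $w$ is senior to $z$, and the two are consecutive in the reduced list on every edge of the leg.

It remains to check that nothing was deleted on the first and last edges of the leg. These edges lie in the home of $z$, which agents with homes further in never enter. Retreats move towards the middle, so they could only matter at an end of the leg where $z$ also moves towards the middle. By Lemma 9(a), such an end is the start of a return trip, on an edge that no retreat crosses. ∎

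*Proof of Theorem 4.* Apply Lemma 6 to our schedule, which is consistent by Lemma 11. In each period, the first two and last two edges carry $4G$ swaps in total, while the middle edge carries $9^KG$. So some finite stretch of time contains at least $9^K/5$ swaps and none on those four edges.

During this stretch nobody enters or leaves the table, and every swap exchanges a blocking pair. Restrict the tournament to the agents who are present. This gives an ordinary instance on a path of $O(K)$ seats that admits at least $9^K/5$ consecutive steps.

Given $n$, take $K$ as large as possible, so that $K=\Omega(n)$. Seat any remaining agents at one end and extend the tournament arbitrarily. The steps remain valid, and by Lemma 5 every run from this arrangement has at least $9^K/5=2^{\Omega(n)}$ steps. ∎

## 7 Conclusions and Future Work

We showed that, for binary preferences on a path, the swap dynamics of ranges one and two take $2^{\Theta(n)}$ steps in the worst case, under every rule for selecting swaps. The convergence theorem of [2] therefore cannot be made polynomial, even if only neighbors may swap. A host can compute a locally stable arrangement in cubic time [1], while the guests may need exponential time to reach one.

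Several questions remain. For range two, the base of the exponent lies between $2^{1/6}\approx1.12$ and $1.36$. For range one, the gap is much larger, and a small explicit gear would be welcome. We do not know whether neighbor swaps can be exponentially slow with a bounded number of classes, or whether the dynamics are fast from a random starting arrangement. Finally, it would be interesting to determine the complexity of computing a locally stable arrangement that is reachable from a given one.
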